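\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Alg}{\mathcal{E}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\TG}{\textsc{TabularGreedy}}
\newcommand{\TGO}{\textsc{TGonline}}
\newcommand{\OCG}{\textsc{OnlineContinuousGreedy}}
\newcommand{\algbox}[2]{\begin{center}\fbox{\parbox{0.93\linewidth}{\textbf{Algorithm:} #1\par\smallskip #2}}\end{center}}

\title{A Short Proof of the Regret Bound for\\ Online Learning of Submodular Assignments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Why does coloring the positions at random lift the greedy algorithm for submodular assignments from $1/2$ to $1-1/e$? How many colors does it take? Golovin, Krause and Streeter proved that their online algorithm, with $K$ positions and $C$ colors, has performance ratio $1-(1-1/C)^C-\binom K2/C$, up to the regret of its subroutines. We give a short, self-contained proof of this theorem, made of one telescoping sum and one use of independence. With no change to the algorithm, the proof gives the ratio $1-(1+1/C)^{-C}$, which does not depend on $K$. An example shows that this is the exact worst-case ratio of the underlying offline algorithm for every $C$.
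\end{abstract}

\section{Introduction}\label{sec:intro}

Consider a web page with $K$ slots that must be filled anew for each visitor, where the value of the page is a monotone submodular function of its contents and is revealed only afterwards. For this problem \citet{GKS14}, extending \citet{SGK09}, proposed an algorithm called \TGO. It keeps a table with one no-regret subroutine for each position and each of $C$ colors. Their main theorem states that its expected total reward is at least
\begin{equation}\label{eq:gks}
\beta(K,C)\cdot\OPT-\sum_{k,c}\bigl(\text{expected regret of subroutine }(k,c)\bigr),
\end{equation}
where $\OPT$ is the total reward of the best fixed assignment and
\[
\beta(K,C)=1-\Bigl(1-\frac1C\Bigr)^C-\binom K2\frac1C .
\]

The original proof has several layers. It defines a second submodular function on the rows of the table and cites a theorem on greedy maximization with additive errors. It shows that each row is nearly optimal, by extending the analysis of the locally greedy algorithm and bounding the probability that two positions receive that row's color. Finally, it encodes the online problem as an offline one over length-$T$ vectors of items.

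All of these layers can be removed. The original proof compares the gain from a color with the gap to the optimum \emph{before} that color is added, and so positions of equal color interfere with one another. If we compare it with the gap \emph{after} the color is added, submodularity absorbs the interference. This device is used by \citet{BV14} for their accelerated continuous greedy algorithm. We observe that it applies to the table of Golovin et al.\ as it stands, and that it does so for every table, greedy or not. The online theorem then follows by summing over rounds.

Our contributions are:
\begin{enumerate}\itemsep0pt
\item[\emph{i)}] a short proof of \eqref{eq:gks} and of its offline counterpart that relies on no outside result,
\item[\emph{ii)}] the stronger ratio $1-(1+1/C)^{-C}$, so that $O(1/\varepsilon)$ colors give $1-1/e-\varepsilon$ where \eqref{eq:gks} requires order $K^2/\varepsilon$,
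\item[\emph{iii)}] an example showing that the offline algorithm has no better ratio, for any $C$.
\end{enumerate}

We fix notation in \S\ref{sec:problem}, prove the key inequality in \S\ref{sec:offline}, and deduce the main theorem in \S\ref{sec:online}. The whole proof of \eqref{eq:gks} consists of Lemma~\ref{lem:table}, the comparison \eqref{eq:compare}, and the paragraph after Theorem~\ref{thm:online}. For completeness, \S\ref{sec:matroid} treats the second algorithm of Golovin et al., for general matroids. Earlier work is discussed in \S\ref{sec:related}, and \S\ref{sec:conclusions} concludes.

\section{The assignment learning problem}\label{sec:problem}

Position $k\in[K]=\{1,\dots,K\}$ has a finite nonempty set $P_k$ of items. These sets are disjoint, and $\cV$ is their union. A \emph{feasible assignment} is a subset of $\cV$ with at most one item from each $P_k$. All utility functions $f:2^{\cV}\to\mathbb{R}_{\ge0}$ are monotone and submodular. Writing $f(x\mid A)=f(A\cup\{x\})-f(A)$, we use two standard consequences:
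\begin{align}
f(x\mid A)&\ge f(x\mid B) &&\text{for all $x$ and all $A\subseteq B$},\label{eq:dr}\\
\sum_{x\in O}f(x\mid A)&\ge f(O\cup A)-f(A)\ge f(O)-f(A) &&\text{for all $O$ and $A$}.\label{eq:cover}
\end{align}

\paragraph{The Offline Problem.} Given $f$, we seek a feasible assignment of large value. Here $\OPT$ denotes the largest value of a feasible assignment.

\paragraph{The Online Problem.} A sequence $f_1,\dots,f_T$ is fixed but unknown. In round $t$ we select a feasible assignment $S^t$, earn $f_t(S^t)$, and may then evaluate $f_t$ on feasible assignments. Here $\OPT=\max_O\sum_t f_t(O)$, over feasible $O$.

\medskip
In both problems, monotonicity lets us take an optimal assignment of the form $O=\{o_1,\dots,o_K\}$ with $o_k\in P_k$.

\section{Analysis of the offline algorithm}\label{sec:offline}

\subsection{Tables and colors}

A \emph{table} has an item $g_{k,c}\in P_k$ in each cell $(k,c)\in[K]\times[C]$. To read it, draw independent uniform colors $\chi_1,\dots,\chi_K\in[C]$ and select
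\[
S=\{g_{k,\chi_k}:k\in[K]\}.
\]
Think of $S$ as built in order of color, and in order of position within a color. Let
\[
S_c=\{g_{k,\chi_k}:\chi_k\le c\},\qquad
A_{k,c}=S_{c-1}\cup\{g_{j,c}:j<k,\ \chi_j=c\}.
\]
Thus $S_0=\emptyset$, $S_C=S$, and $A_{k,c}$ is the part of $S$ that comes from cells before $(k,c)$. The \emph{gain} from placing $x\in P_k$ in cell $(k,c)$ is
\[
u_{k,c}(x)=\one[\chi_k=c]\;f(x\mid A_{k,c}).
\]

\algbox{\TG\ \citep{GKS14}}{For $c=1,\dots,C$, and within each $c$ for $k=1,\dots,K$, let $g_{k,c}$ be an item $x\in P_k$ that maximizes $\E\,u_{k,c}(x)$. Draw the colors and return $S$.}

Golovin et al.\ score $x$ by $f(A_{k,c})+u_{k,c}(x)$, which in their notation is $f$ applied to $\mathsf{sample}_{\vec c}$ of the earlier cells together with $(x,c)$. The first term does not depend on $x$, so omitting it changes neither a maximizer nor a regret.

\subsection{The approximation ratio}

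Set
\[
\rho=\frac{C}{C+1},\qquad \alpha_C=1-\rho^C .
\]
Bernoulli's inequality gives $\rho^C\le\frac12$ and
$(1-\frac1C)^C=\rho^C(1-\frac1{C^2})^C\ge\rho^C-\frac{\rho^C}{C}$. Hence
\begin{equation}\label{eq:compare}
\alpha_C\ \ge\ 1-\Bigl(1-\frac1C\Bigr)^C-\frac1{2C}.
\end{equation}
In particular, $\alpha_C\ge1-\frac1e-\frac1{2C}$, and $\alpha_C>\beta(K,C)$ whenever $K\ge2$.

\begin{theorem}\label{thm:offline}
\TG\ satisfies $\E f(S)\ge\alpha_C\cdot\OPT$, and it is optimal when $K=1$. In particular, $\E f(S)\ge\beta(K,C)\cdot\OPT$ for all $K$ and $C$.
\end{theorem}

The theorem is a special case of the next lemma, which makes no assumption on how the table was filled.

\begin{lemma}\label{lem:table}
Fix any table and any $O=\{o_1,\dots,o_K\}$ with $o_k\in P_k$. Let
$\varepsilon_c=\sum_k\E\bigl[u_{k,c}(o_k)-u_{k,c}(g_{k,c})\bigr]$. Then
\[
\E f(S)\ \ge\ \alpha_C\,f(O)-\sum_{c=1}^C\rho^{\,C-c+1}\,\varepsilon_c .
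\]
If $K=1$, we also have $\E f(S)=f(O)-\sum_c\varepsilon_c$.
\end{lemma}

\begin{proof}
Let $D_c=f(O)-\E f(S_c)$. The gains of the entries of color $c$ telescope:
\begin{equation}\label{eq:telescope}
\sum_k u_{k,c}(g_{k,c})=f(S_c)-f(S_{c-1}).
\end{equation}
When $\chi_k=c$ we have $A_{k,c}\subseteq S_c\setminus P_k$, and the set $S_c\setminus P_k$ is independent of $\chi_k$. So, using \eqref{eq:dr} twice,
\begin{equation}\label{eq:key}
\E\,u_{k,c}(o_k)\ \ge\ \E\bigl[\one[\chi_k=c]\,f(o_k\mid S_c\setminus P_k)\bigr]
\ =\ \frac1C\,\E f(o_k\mid S_c\setminus P_k)\ \ge\ \frac1C\,\E f(o_k\mid S_c).
\end{equation}
By \eqref{eq:cover}, the right side sums over $k$ to at least $D_c/C$. Together with \eqref{eq:telescope}, this gives
\[
D_{c-1}-D_c+\varepsilon_c\ge D_c/C,\qquad\text{that is,}\qquad D_c\le\rho\,(D_{c-1}+\varepsilon_c).
\]
Iterating from $D_0\le f(O)$ proves the inequality.

If $K=1$, then $\E\,u_{1,c}(x)=f(x\mid\emptyset)/C$, so $\sum_c\varepsilon_c=f(O)-\frac1C\sum_cf(\{g_{1,c}\})=f(O)-\E f(S)$.
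\end{proof}

For the greedy table every $\varepsilon_c$ is at most $0$, which proves Theorem~\ref{thm:offline}. If cell $(k,c)$ is optimized only up to an additive error $\varepsilon_{k,c}\ge0$, the lemma bounds the loss by $\sum_{k,c}\varepsilon_{k,c}$.

The constant $\alpha_C$ cannot be improved, as an example in Appendix~A shows.

\begin{proposition}\label{prop:tight}
For every $C\ge1$ and $\varepsilon>0$ there is an instance on which \TG\ meets no ties and returns an assignment of value at most $(\alpha_C+\varepsilon)\cdot\OPT$.
\end{proposition}

\section{Analysis of the online algorithm}\label{sec:online}

The online algorithm hands each cell to a subroutine $\Alg_{k,c}$ with action set $P_k$.

\algbox{\TGO\ \citep{GKS14}}{In each round $t$, let every $\Alg_{k,c}$ choose an entry $g^t_{k,c}$. Draw fresh colors and select the resulting assignment $S^t$. Then report to each $\Alg_{k,c}$ the rewards $u^t_{k,c}(x)$, $x\in P_k$, which are the gains defined by $f_t$ and by this round's table and colors.}

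The regret of $\Alg_{k,c}$ is
\[
r_{k,c}=\max_{x\in P_k}\sum_{t=1}^T\bigl[u^t_{k,c}(x)-u^t_{k,c}(g^t_{k,c})\bigr].
\]
We count expected regret as a nonnegative quantity, $R_{k,c}=\max\{0,\E\,r_{k,c}\}$. This convention is needed for \eqref{eq:gks} to be true at all; see the end of Appendix~A.

\begin{theorem}[Main theorem]\label{thm:online}
For any choice of subroutines, \TGO\ satisfies
\[
\E\sum_{t=1}^Tf_t(S^t)\ \ge\ \alpha_C\cdot\OPT-\sum_{k=1}^K\sum_{c=1}^CR_{k,c},
\]
and for $K=1$ we may replace $\alpha_C$ by $1$. In particular, \eqref{eq:gks} holds for all $K$ and $C$.
\end{theorem}

\begin{proof}
Let $O$ attain $\OPT$. The colors of round $t$ are independent of that round's table. We may therefore condition on the table and apply Lemma~\ref{lem:table} to $f_t$, with error terms $\varepsilon^t_c$. Take expectations and sum over $t$. For each $c$,
\[
\E\sum_t\varepsilon^t_c=\sum_k\E\sum_t\bigl[u^t_{k,c}(o_k)-u^t_{k,c}(g^t_{k,c})\bigr]\le\sum_kR_{k,c},
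\]
and the coefficient of this term in the lemma lies in $[0,1]$. This proves both bounds. They imply \eqref{eq:gks}, by \eqref{eq:compare} when $K\ge2$ and by $\beta(1,C)\le1$ when $K=1$.
\end{proof}

A standard subroutine gives explicit rates. The calculation is in Appendix~A.

\begin{corollary}\label{cor:hedge}
Suppose every $f_t$ is at most $1$ on feasible assignments, and $L=\sum_k\ln|P_k|>0$. With randomized weighted majority as the subroutine,
\[
\E\sum_{t=1}^Tf_t(S^t)\ \ge\ \alpha_C\cdot\OPT-2\sqrt{CLT}.
\]
For $C=\lceil(T/L)^{1/3}\rceil$, this is at least $(1-1/e)\cdot\OPT-O(L^{1/3}T^{2/3})$.
\end{corollary}

The corresponding error term of Golovin et al.\ is $\tilde O(K^{3/2}T^{1/4}\sqrt{\OPT})$, which grows as $T^{3/4}$ when $\OPT$ is linear in $T$.

\section{Arbitrary matroid constraints}\label{sec:matroid}

Golovin et al.\ also analyze a second algorithm, for a general matroid of rank $d\ge1$ on $\cV$. Its guarantee can likewise be proved one round at a time, with no objective on rows, no noisy greedy theorem and no direct sum of matroids. We claim only this shortening here. The one-step estimate \eqref{eq:step} is the one they adapt from \citet{CCPV11}.

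For $y\in[0,1]^{\cV}$, let $Z(y)$ contain each $v$ independently with probability $y_v$, and put $F(y)=\E f(Z(y))$. The algorithm calls randomized pipage rounding, which has the following property \citep{CCPV11}. Given a convex combination $y$ of indicator vectors of independent sets, and without access to $f$, it returns a random independent set $S$ such that $\E f(S)\ge F(y)$ for every monotone submodular $f$.

\algbox{\OCG\ \citep{GKS14}, with step $\delta=1/C$}{In each round, subroutines $\Alg_1,\dots,\Alg_C$ choose independent sets $I_1,\dots,I_C$. Put $y^c=\delta\sum_{s\le c}\one_{I_s}$, and select the pipage rounding $S^t$ of $y^C$. Then report to $\Alg_c$ the linear reward
\[
w_c(I)=\sum_{v\in I}\E\,f_t\bigl(v\mid Z(y^{c-1})\bigr),
\]
or an estimate of it that is unbiased given the past and the sets $I_1,\dots,I_C$.}

\begin{theorem}\label{thm:matroid}
Let $R_c\ge0$ bound the expected regret of $\Alg_c$, and let $\OPT=\max_O\sum_tf_t(O)$ over independent sets $O$. Then
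\[
\E\sum_{t=1}^Tf_t(S^t)\ \ge\ \Bigl(1-\frac1e-d\delta\Bigr)\OPT-\delta\sum_{c=1}^CR_c .
\]
\end{theorem}

\begin{proof}
We may assume $d\delta<1$. Let $O$ attain $\OPT$. Fix a round and its sets $I_c$, write $f=f_t$, and put $q=\delta(1-\delta)^{d-1}$ and $D_c=f(O)-F(y^c)$. Draw $A=Z(y^{c-1})$ and $B=Z(\delta\one_{I_c})$ independently. The set $A\cup B$ contains each $v$ independently, with probability at most $y^c_v$. By monotonicity,
\begin{equation}\label{eq:step}
D_{c-1}-D_c\ \ge\ \E\bigl[f(A\cup B)-f(A)\bigr]\ \ge\ \sum_{v\in I_c}\Pr\bigl[B=\{v\}\bigr]\,\E f(v\mid A)\ \ge\ q\,w_c(I_c).
\end{equation}
By \eqref{eq:cover}, $w_c(O)\ge D_{c-1}$. Hence $D_c\le(1-q)D_{c-1}+q\,[w_c(O)-w_c(I_c)]$, and so
\[
D_C\le(1-q)^Cf(O)+\sum_cq(1-q)^{C-c}\,\bigl[w_c(O)-w_c(I_c)\bigr].
\]
Here $(1-q)^C\le e^{-(1-d\delta)}\le1/e+d\delta$, and each coefficient in the sum lies in $[0,\delta]$. Take expectations and sum over rounds. The $c$th bracket sums to at most $R_c$ in expectation, whether the reported rewards are exact or unbiased. The rounding property finishes the proof.
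\end{proof}

\section{Related Work}\label{sec:related}

The algorithms above and the bound \eqref{eq:gks} are due to \citet{SGK09} and \citet{GKS14}, who build on the online greedy algorithm of \citet{SG08}. We know of no other proof of \eqref{eq:gks}, and of no earlier determination of the ratio of \TG\ for $C\ge2$.

For $C=1$, Lemma~\ref{lem:table} reduces to the classical proof that the locally greedy algorithm is a $\frac12$-approximation \citep{FNW78}. The closest precedent for general $C$ is the work of \citet{BV14}. Their offline algorithm refreshes marginal values within each step of continuous greedy, and their analysis bounds the progress of a step by the gap at its end. The constant $1-(1+1/\ell)^{-\ell}$ also arises in the local search of \citet{BF24}, which uses $\ell$ copies of each element. Turning an error-tolerant greedy analysis into a regret bound is a familiar idea, developed in general form by \citet{NGWSB21}. What we add is that the independence in \eqref{eq:key} lets the end-of-step argument run directly on the random assignment that \TGO\ selects.

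Other algorithms now have better regret than Corollary~\ref{cor:hedge}, or need less feedback. \citet{HLS20} obtain $\sqrt T$ regret at the ratio $1-1/e-\varepsilon$ for matroids. Our corollary borrows their idea of adding up first-order regret bounds. \citet{WZCSZ23} and \citet{ZHSSYT26} treat partition constraints through continuous extensions and auxiliary potentials, in the tradition of \citet{FW14}. \citet{WZ26} and \citet{QA26} handle general matroids with bandit feedback, building on the Poisson process of \citet{GKSS26}. These analyses do not give \eqref{eq:gks}, since they concern different algorithms. They also work with gradients of a continuous extension or with a continuous-time process, and the proof of Theorem~\ref{thm:online} needs neither.

\section{Conclusions}\label{sec:conclusions}

The guarantee of \TGO\ follows from a single inequality that holds for every table: up to the errors of its cells, each color gains at least a $1/C$ fraction of the gap that remains after it. Positions that share a color need no separate treatment. The resulting ratio $1-(1+1/C)^{-C}$ is exact for \TG, and it rises from $1/2$ to $1-1/e$ at a rate that does not depend on the number of positions.

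\section*{Appendix A: Remaining proofs}

Nothing in this appendix is used in the proof of Theorem~\ref{thm:online}.

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
Take $M\ge3$, $K=M^2$, and $\lambda=\frac CM\ln(1+\frac1C)\in(0,1)$. Every position $k$ has an item $b_k$, and each position with $M<k\le K-M$ also has an item $o_k$. The targets are the integers $M+1,\dots,K$. Item $o_k$ hits target $k$ with certainty. Item $b_k$ hits each target in $\{k+1,\dots,k+M\}$ with probability $\lambda$, all hits being independent. Let $f(S)$ be the expected number of targets hit by $S$. This is an average of coverage functions, so it is monotone submodular, and $\OPT\ge K-2M$.

We show by induction that every cell $(k,c)$ receives $b_k$. Only the case $M<k\le K-M$ involves a choice. Given $\chi_k=c$, the set $A_{k,c}$ contains the items $b_j$ independently, with probability $c/C$ for $j<k$ and $(c-1)/C$ for $j>k$, and it does not contain $b_k$. Put $p=1-\lambda c/C$ and $q=1-\lambda(c-1)/C$. Apart from $b_k$, the $b$-items that can hit target $k+i$, for $1\le i\le M$, lie in $M-i$ positions before $k$ and $i-1$ positions after it. Therefore
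\[
\E\,u_{k,c}(o_k)=\frac{p^M}{C},\qquad
\E\,u_{k,c}(b_k)=\frac\lambda C\sum_{i=1}^Mp^{M-i}q^{i-1}=q^M-p^M .
\]
The second quantity is strictly larger exactly when $(p/q)^M<\rho$. This holds because $0<p/q\le1-\lambda/C$ and $(1-\lambda/C)^M<e^{-\lambda M/C}=\rho$.

So the output is $\{b_1,\dots,b_K\}$, and its value is at most $\frac{K-M}{K-2M}\bigl(1-(1-\lambda)^M\bigr)\OPT$. The coefficient tends to $1-\rho^C$ as $M\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hedge}]
If $CL>T$, the first bound is trivial because $\OPT\le T$. Otherwise let $\eta=\sqrt{CL/T}\le1$, and let $\Alg_{k,c}$ draw $x$ from the distribution $p^t$ proportional to $\exp(\eta\sum_{s<t}u^s_{k,c}(x))$. The gains lie in $[0,1]$, where $e^{\eta z}\le1+\eta(1+\eta)z$. Comparing the final weight of one action with the total weight gives
\[
\max_x\sum_tu^t_{k,c}(x)\le(1+\eta)\sum_t\langle p^t,u^t_{k,c}\rangle+\frac{\ln|P_k|}{\eta}.
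\]
The vector $u^t_{k,c}$ does not depend on the draw $g^t_{k,c}$, so
\[
R_{k,c}\le\eta\,\E\sum_tu^t_{k,c}(g^t_{k,c})+\frac{\ln|P_k|}{\eta}.
\]
By \eqref{eq:telescope}, the gains of all cells in one round add up to at most $1$. Hence $\sum_{k,c}R_{k,c}\le\eta T+CL/\eta=2\sqrt{CLT}$, and Theorem~\ref{thm:online} gives the first claim. The second is trivial if $L>T$, and otherwise follows from $\alpha_C\ge1-\frac1e-\frac1{2C}$ and $\OPT\le T$.
\end{proof}

\paragraph{Why regret is counted as nonnegative.}
Bound \eqref{eq:gks} would be false if negative expected regrets were credited in full. Let $K=2$ and $P_k=\{a_k,b_k\}$. Let $f_t(S)$ indicate that $S$ contains an $a$-item when $t$ is odd, and a $b$-item when $t$ is even. Then $\OPT=T$. Suppose each subroutine alternates $a,b,a,b,\dots$, and switches to weighted majority if its regret ever becomes positive. These are no-regret algorithms, and on this instance they never switch, so \TGO\ earns $T$. In each cell, a fixed action collects only the gains of the odd rounds or only those of the even rounds. For fixed $C$ it follows that $\sum_{k,c}\E\,r_{k,c}=-T/2+O(\sqrt T)$. The signed form of \eqref{eq:gks} would then force $\beta(2,C)\le\frac12$, which fails for large $C$.

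\end{document}
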